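# Generic Polynomial Complexity of State-constrained Optimization Problems under Infinite-dimensional Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control of an elliptic equation with infinitely many random parameters, of amplitudes $O(j^{-s})$ with $s>1$, under pointwise state constraints that must hold almost surely. Merely checking such a constraint is a nonconvex global optimization problem on an infinite-dimensional cube. We prove that the control problem is nevertheless tractable for generic data. Shift the modes of the state bound, or those of a log-affine diffusion coefficient, by independent random constants of size $\sigma j^{-t}$, where $s\le t<2s-1$ and $\sigma>0$ is arbitrarily small. With probability one, the active set of the resulting problem has finite box dimension. Moreover, an explicit algorithm computes an exactly feasible control within distance $\varepsilon$ of the optimal one at a cost polynomial in $1/\varepsilon$, with a degree depending on the instance. For a given control and spatial point, the worst scenario is found to accuracy $\varepsilon$ with $O(\log(1/\varepsilon))$ PDE solves on average. The threshold $2s-1$ is sharp. For $t\ge 2s-1$ the active set can be infinite-dimensional with probability one, and for $t>2s-1$ no polynomial algorithm exists unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

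## 1. Introduction

### 1.1. Informal statement of results

This paper is about the cost of solving

$$\min_{u\in\mathcal U_{ad}}\ \tfrac12\,\mathbb E_{\mathbb P}\|\mathcal Ty-y_d\|_{L^2(D)}^2+\tfrac\alpha2\|u\|_{L^2(D)}^2\tag{1.1}$$

subject to

$$-\nabla\cdot(\kappa(\xi)\nabla y)=B(\xi)u+f(\xi)\ \text{ in }D,\qquad y=0\ \text{ on }\partial D,\tag{1.2}$$

$$y(x,\xi)\ge\psi(x,\xi)\quad\text{for all }x\in X\subset\overline D,\ \text{ almost surely.}\tag{1.3}$$

The variables $\xi_1,\xi_2,\dots$ are independent and uniform on $[-1,1]$. The fields $\kappa$ (or $\log\kappa$), $B$, $f$ and $\psi$ are affine in $\xi$, with $j$th modes of size $O(j^{-s})$, $s>1$.

Without (1.3), such problems can be solved at algebraic rates independent of the number of variables. With (1.3), testing a single control already requires the global maximum of the nonconcave function $\psi-y$ over $[-1,1]^{\mathbb N}$.

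We show that this difficulty disappears for almost all data. Start from any problem with a Slater point, and draw independent numbers $c_j$ uniformly from $[-\sigma j^{-t},\sigma j^{-t}]$. Add $c_j$ to the $j$th mode of $\psi$. Alternatively, if $\psi<0$, subtract $c_j$ from the $j$th mode of $\log\kappa$. In the second model the load and the bound may remain deterministic.

**Theorem 1.1** (Informal version of Theorems 4.1 and 4.3). *Let $s\le t<2s-1$, and let $\sigma>0$ be small.*

- *For a given control and a given $x$, a scenario within $\varepsilon$ of the global worst case is found with an expected number $O(\log(1/\varepsilon))$ of PDE solves.*
- *For almost every $c$, the active set at the optimal control has finite box dimension in $X\times[-1,1]^{\mathbb N}$.*
- *For almost every $c$, a control that satisfies (1.3) exactly and is $\varepsilon$-close to the optimal one is computed at a cost polynomial in $1/\varepsilon$. The degree is $O(K)$ with probability $1-O(K^{-(2s-1-t)/2})$.*

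The algorithms return correct answers for every $c$. Only their cost is random.

**Proposition 1.2** (Informal version of Propositions 5.1 and 5.2). *The second statement fails for $t\ge 2s-1$. For $t>2s-1$, no algorithm is polynomial with high probability unless $\mathsf{NP}\subseteq\mathsf{BPP}$.*

The threshold has a simple explanation. Suppose that the worst scenario is known up to an error $r$ in the norm $\sum_j j^{-s}|\xi_j|$. The $j$th partial derivative of the constraint is then known up to $j^{-s}r$. Its sign determines $\xi_j$, except with probability of order $j^{t-s}r$. The undetermined variables have expected total weight of order $r\sum_jj^{t-2s}$, and this series converges exactly when $t<2s-1$.

This calculation treats the scenario and the control as independent of $c$, which they are not. In fact the optimal control can cancel partial derivatives exactly (Section 5.1). The main work is to show that this affects only finitely many variables.

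The results have three limitations. They concern the perturbed problem, and give no cost bound for an individual $c$ such as $c=0$. The degree in the third statement depends on the confidence level. The constants are large and are not polynomial in $1/\sigma$, and we make no claim about practical running times.

### 1.2. Context and earlier work

Optimality conditions for almost sure state constraints, and the consistency of their Moreau–Yosida regularization, are established in [8, 10, 12, 13]. A relaxation to an expectation constraint is studied in [18].

Our starting point is the work of Antil, Dolgov and Onwunta [1]. They combine a smoothed Moreau–Yosida penalty with tensor-train approximation and prove convergence, without a rate. In experiments with up to 20 random variables they observe at most polynomial growth of the cost. This raises the question whether the constrained problem itself can be solved at polynomial cost, uniformly in the dimension. We answer it for generic data, using a different method.

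The reformulation of (1.3) as a robust constraint appears in [10]. It is exploited numerically in [11], where the state is affine in $\xi$. Nonaffine dependence is allowed in [24], whose computations use a subgradient method and a quasi-Monte Carlo sample of the uncertainty set. Worst cases of elliptic problems are approximated by perturbation methods in [3]. Sparse polynomial and quasi-Monte Carlo methods have dimension-independent algebraic rates for surrogates and expectations [6, 15], but a surrogate still has to be maximized globally. We know of no earlier dimension-independent polynomial bound for (1.1)–(1.3) with a random diffusion coefficient.

Several ideas below have precedents.

- Random perturbation of arbitrary data is the viewpoint of smoothed analysis [22]. Generic nondegeneracy under linear tilts is classical in finite dimension [23].
- Our counting lemma is a discrete analogue of the Kac–Rice formula [2]. It exposes only a few random coefficients, as in [4, 5].
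- Random data are known to help branch-and-bound [7] and algorithms for the Ising model [17].
- The search uses the monotonicity test of interval optimization [16].
- Alternating between worst-case search and optimization is standard [19], as is the subgradient recursion [20].

The new ingredients are dimension-free covering bounds for the approximately critical scenarios, and their extension to the optimal control, which depends on the perturbation.

**Outline:** Section 2 states the assumptions. Section 3 proves the covering bounds. Section 4 presents the algorithms and their complexity. Section 5 gives two examples showing that the threshold is sharp. A routine regularity proof is deferred to Appendix A.

## 2. Problem Formulation

### 2.1. Notation and probability spaces

Let $D\subset\mathbb R^m$, $m\le3$, be a bounded domain that is convex or of class $C^{1,1}$. Let $X\subset\overline D$ be closed and nonempty, for example $X=\overline D$. Norms of controls are taken in $L^2(D)$.

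The cube $\Xi=[-1,1]^{\mathbb N}$ carries the product topology and the uniform product measure $\mathbb P$. All upper bounds also hold on $[-1,1]^d$, with the same proofs and constants.

Except in Section 5, we fix $1<s\le t<2s-1$. Put

$$\sigma_j=\sigma j^{-t},\qquad \delta=\tfrac14(2s-1-t)>0,\qquad \beta=1+2\delta .$$

Note that $1+4\delta=2s-t\le s\le t$. The set $\mathcal C=\prod_j[-\sigma_j,\sigma_j]$ carries the uniform product measure $\mathbb Q$. The vector $c\in\mathcal C$ is drawn once and is then a known part of the data, whereas $\xi$ is the uncertainty against which the control must protect. We write $\langle c,\xi\rangle=\sum_jc_j\xi_j$.

Events defined by the existence of a scenario are projections of Borel sets in Polish spaces. They are therefore measurable for the completion of $\mathbb Q$. An upper bound on an expectation means that the quantity has a measurable majorant satisfying that bound.

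### 2.2. Elliptic equation with infinitely many parameters

**Assumption 2.1.** The data $z=(a,B,f,\psi)$ have the form $z(\xi)=z_0+\sum_{j\ge1}\xi_jz_j$ in

$$\mathcal Z=W^{1,\infty}(D)\times\mathcal L(L^2(D))\times L^2(D)\times C^{0,1/2}(X),$$

with $\|z_0\|_{\mathcal Z}\le C_0$ and $\|z_j\|_{\mathcal Z}\le C_0j^{-s}$. Either $\kappa=a\ge1/C_0$ on $D\times\Xi$, or $\kappa=e^a$.

The solution of (1.2) is denoted by $y(u,x,\xi)$. Constants $C$ depend only on $D,s,t,\sigma,C_0$ and on the parameter $\theta$ of Section 3. Constants $C_K$ may also depend on $K$.

### 2.3. The optimization problem and its perturbations

**Assumption 2.2.**

- (Controls) $\mathcal U_{ad}\subset L^2(D)$ is closed, convex and contained in the ball of radius $C_0$.
- (Cost) $\mathcal T\in\mathcal L(L^2(D))$ and $y_d\in L^2(D)$ have norms at most $C_0$, and $1/C_0\le\alpha\le C_0$.
- (Slater condition) A control $v\in\mathcal U_{ad}$ is given with $y(v,\cdot,\cdot)\ge\psi+1/C_0$ on $X\times\Xi$.

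We treat two perturbation models together.

**(B) Bound.** Replace $\psi_j$ by $\psi_j+c_j$. Put

$$Y=\psi-y,\qquad G_c=Y+\langle c,\xi\rangle,\qquad F=Y.$$

**(C) Coefficient.** Suppose that $\kappa=e^a$ and $\psi\le-1/C_0$. Replace $a_j$ by $a_j-c_j$, which turns the state into $e^{\langle c,\xi\rangle}y$. Put

$$Y=y/\psi,\qquad G_c=Y-e^{-\langle c,\xi\rangle},\qquad F=\Lambda(Y),$$

where $\Lambda=\log$ on $[1/e,e]$ and $\Lambda$ is continued by its tangent lines.

Let $J_c(u)$ be the reduced cost of the perturbed problem. In both models $G_c$ is continuous and affine in $u$. Since $\mathbb P$ has full support, the perturbed problem is

$$\min_{u\in\mathcal U_{ad}}J_c(u)\quad\text{subject to}\quad\Phi_c(u):=\max_{X\times\Xi}G_c(u,\cdot,\cdot)\le0.\tag{2.1}$$

The Slater condition gives $\Phi_0(v)\le-2\mu$ for a constant $\mu>0$. We assume that $\sigma$ is so small that $\sum_j\sigma_j\le\min\{1/2,\mu/2\}$. Then $\Phi_c(v)\le-\mu$ for all $c\in\mathcal C$, and (2.1) has a unique solution $u^c$.

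The search for scenarios uses the function

$$F_c=F+\langle c,\xi\rangle .$$

In model (B) we have $F_c=G_c$. In model (C) we have $F_c=\Lambda(Y)-\Lambda(e^{-\langle c,\xi\rangle})$. Hence in both models

$$\operatorname{sign}F_c=\operatorname{sign}G_c,\qquad\tfrac13|G_c|\le|F_c|\le3|G_c|.\tag{2.2}$$

For a constant $L\ge1$ and points $p=(u,x,\xi)\in\mathcal U_{ad}\times X\times\Xi$, define

$$b_j=Lj^{-s},\qquad b(S)=\sum_{j\in S}b_j,\qquad\|\xi\|_S=\sum_{j\in S}b_j|\xi_j|,\qquad\|\xi\|_b=\|\xi\|_{\mathbb N},$$

$$d(p,p')=\|u-u'\|+|x-x'|^{1/2}+\|\xi-\xi'\|_b,\qquad |h|_*=\sup_j|h_j|/b_j .$$

The *slopes* of the constraint are

$$g_j(p)=g_j^c(p)=\frac{\partial_{\xi_j}F(p)+c_j}{b_j}.$$

**Lemma 2.3.** *There is a constant $L\ge1$ such that, for all $c\in\mathcal C$ and all $p,p'$,*

$$|F(p)-F(p')|\le L\,d(p,p'),\qquad|g_j(p)|\le2,\qquad|g_j(p)-g_j(p')|\le d(p,p'),\tag{2.3}$$

*and $\|\nabla J_c(u)\|\le L$, $\|\nabla_uG_c(p)\|\le L$. For $u\in\mathcal U_{ad}$ and $c$ in a bounded subset of $\ell^1$, the first two derivatives of $J_c(u)$ and $G_c(p)$ with respect to $(u,c)\in L^2(D)\times\ell^1$ are uniformly bounded.*

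The proof is in Appendix A. We fix this $L$ and put

$$\lambda_j=b_j^2/\sigma_j=(L^2/\sigma)\,j^{-1-4\delta}.$$

**Lemma 2.4** (Exact penalty). *With $\Gamma=2C_0L/\mu$,*

$$J_c(u)+\Gamma\,\Phi_c(u)_+\ge J_c(u^c)\qquad(u\in\mathcal U_{ad},\ c\in\mathcal C).$$

*Proof.* Let $\phi=\Phi_c(u)_+$. By convexity, $u+\frac{\phi}{\phi+\mu}(v-u)$ is feasible. Its distance from $u$ is at most $2C_0\phi/\mu$, and $J_c$ is $L$-Lipschitz. ∎

## 3. Covering bounds for the critical scenarios

Fix $0<\theta\le1/128$ and put $M=200/\theta$.

**Definition 3.1.** Let $c\in\mathcal C$ and $r>0$.

- A point $p=(u,x,\xi)$ is *$r$-critical* if $\xi_j=\operatorname{sign}g_j(p)$ whenever $|g_j(p)|>r$.
- Its *weights* are $w_j(p,r)=b_j/\max\{|g_j(p)|,r\}$.
- A finite set $S\subset\mathbb N$ is a *core* of $p$ at scale $r$ if $\sum_{j\notin S}w_j(p,r)\le\theta$.
- A *cell with core $S$* is a set of $r$-critical points that share the control and the core $S$, and any two of which satisfy $|x-x'|^{1/2}+\|\xi-\xi'\|_S\le r$.

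For $X'\subset X$, consider all covers by cells of the $r$-critical points in $\{u\}\times X'\times\Xi$. Let $W(u,X',r)$ be the infimum of $\sum_{\text{cells}}M^{|S|}$ over these covers.

The Karush–Kuhn–Tucker (KKT) points of $\max_\Xi F_c(u,x,\cdot)$ are the points that are $r$-critical for every $r>0$. They include all local maximizers. In Section 4, $W$ will bound the work done at resolution $r$.

**Theorem 3.2.** *Let Assumptions 2.1 and 2.2 hold.*

*(a) For every fixed $u\in\mathcal U_{ad}$, $x\in X$ and $r>0$,*
$$\mathbb E_{\mathbb Q}\,W(u,\{x\},r)\le C .$$

*(b) For every integer $K\ge1$ there is an event $\mathcal G_K$ with $\mathbb Q(\mathcal G_K)\ge1-CK^{-2\delta}$ such that, for all $r>0$,*
$$\mathbb E_{\mathbb Q}\big[\mathbf 1_{\mathcal G_K}W(u^c,X,r)\big]\le C_K(1+1/r)^{K+2m}.$$

The proof consists of the following lemmas.

### 3.1. Counting cells, and the case of a fixed control

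A critical scenario is essentially determined by its coordinates in a core.

**Lemma 3.3** (Rigidity). *Let $p$ be $r$-critical for $c$, with core $S$. Let $p'$ be $r$-critical for $c'$, where $c_j'=c_j$ for $j\notin S$. Then*

$$d(p,p')\le2\big(\|u-u'\|+|x-x'|^{1/2}+\|\xi-\xi'\|_S\big)+4\theta r .$$

*In particular, every cell has diameter at most $3r$.*

*Proof.* Put $\Delta=d(p,p')$ and let $j\notin S$. If $|g_j^c(p)|>\Delta+r$, then by (2.3) the slope $g_j^{c'}(p')$ has the same sign and modulus greater than $r$. Thus $\xi_j=\xi_j'$. Otherwise $b_j\le w_j(p,r)(\Delta+r)$. Therefore

$$\sum_{j\notin S}b_j|\xi_j-\xi_j'|\le2\theta(\Delta+r).$$

Insert this in the definition of $\Delta$ and use $2\theta\le1/2$. ∎

**Lemma 3.4** (Counting). *Let $H,T\subset\mathbb N$ be finite and disjoint, let $n=|T|$, and let $R_j\ge\max\{r,nb_j\}$ for $j\in T$. Let $X'\subset X$ be closed, $\mathcal G\subset\mathcal C$ Borel, and $c\mapsto u(c)\in\mathcal U_{ad}$ continuous. Assume that*

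$$\|u(c)-u(c')\|\le\tfrac14|c-c'|_*+r\quad\text{whenever }c,c'\in\mathcal G\text{ agree outside }T.\tag{3.1}$$

*Consider the $r$-critical points $p\in\{u(c)\}\times X'\times\Xi$ that have core $H\cup T$ and satisfy $|g_j(p)|\le R_j$ for $j\in T$. They can be covered by $Z(c)$ cells with this core, where*

$$\mathbb E_{\mathbb Q}[\mathbf 1_{\mathcal G}Z]\le(1+C/r)^{2m+|H|}\prod_{j\in T}\frac{72\,b_jR_j}{\sigma_j}.$$

*If $X'$ is a single point and $H=\emptyset$, the first factor can be omitted.*

*Proof.* Cover $X'\times[-1,1]^H$ by at most $(1+C/r)^{2m+|H|}$ closed sets of diameter at most $r/2$ for the metric $|x-x'|^{1/2}+\|\xi-\xi'\|_H$.

For $j\in T$, the pair $(\xi_j,g_j(p))$ lies in

$$\big([-1,1]\times[-r,r]\big)\cup\big(\{1\}\times[r,R_j]\big)\cup\big(\{-1\}\times[-R_j,-r]\big).$$

Cover this set by rectangles with sides $r/(2nb_j)$ and $r$. The number needed is at most

$$2+8nb_j/r+2R_j/r\le12R_j/r.$$

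A *label* is a choice of one set of the first cover and one rectangle for each $j\in T$. For a fixed $c$, the points with a given label form a cell. Let $Z(c)$ be the number of labels that occur.

Fix a label and the values $c_j$ for $j\notin T$. Suppose that the label occurs for $c,c'\in\mathcal G$, at points $p,p'$. Put $h=|c-c'|_*$. For $j\in T$ we have $|g_j^c(p)-g_j^{c'}(p')|\le r$, so (2.3) gives $h\le r+d(p,p')$. By Lemma 3.3 and (3.1),

$$h\le r+2\big(\tfrac14h+r+r\big)+r,\qquad\text{that is,}\qquad h\le12r .$$

Thus $(c_j)_{j\in T}$ is confined to a box with sides $12rb_j$. By Fubini's theorem, the probability that $c\in\mathcal G$ and the label occurs is at most $\prod_{j\in T}6rb_j/\sigma_j$. Summing over the labels proves the claim. ∎

To sum over $T$ we use the following estimate, valid for $\gamma>1$:

$$\sum_{|T|=n}\ \prod_{j\in T}j^{-\gamma}\le(C_\gamma n^{-\gamma})^n.\tag{3.2}$$

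Indeed, for $\zeta>0$ the left side is at most

$$\zeta^{-n}\prod_j(1+\zeta j^{-\gamma})\le\zeta^{-n}\exp\Big(\zeta^{1/\gamma}\int_0^\infty\log(1+\tau^{-\gamma})\,d\tau\Big),$$

and we take $\zeta=n^\gamma$.

Next we select a core for every point. Put $\theta_0=\theta/(2\sum_ii^{-\beta})$. Let $w_{(1)}\ge w_{(2)}\ge\cdots$ be the weights of $p$ in decreasing order. Since $\beta<s$, we have $w_{(i)}\le b_i/r=o(i^{-\beta})$.

Let $n(p,r)$ be the largest $n$ with $w_{(n)}\ge\theta_0n^{-\beta}$, or zero if there is none. Let $S(p,r)$ be a set of $n(p,r)$ indices with the largest weights. Writing $n=n(p,r)$ and $S=S(p,r)$, we have

$$w_{(i)}<\theta_0i^{-\beta}\ \ (i>n),\qquad\sum_{j\notin S}w_j\le\frac\theta2,\qquad\max\{|g_j(p)|,r\}\le\frac{b_jn^\beta}{\theta_0}\ \ (j\in S).\tag{3.3}$$

*Proof of Theorem 3.2(a).* Apply Lemma 3.4 with the constant control $u$, $\mathcal G=\mathcal C$, $X'=\{x\}$, $H=\emptyset$ and $R_j=b_jn^\beta/\theta_0$. Do this for every finite $T$ such that $R_j\ge r$ on $T$. By (3.3), the resulting cells cover all $r$-critical points. By (3.2),

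$$\mathbb E_{\mathbb Q}W\le1+\sum_{n\ge1}\Big(\frac{72Mn^\beta}{\theta_0}\Big)^n\sum_{|T|=n}\prod_{j\in T}\lambda_j\le1+\sum_{n\ge1}(Cn^{-2\delta})^n<\infty.\qquad∎$$

### 3.2. Dependence of the optimal control on the perturbation

For part (b) we must verify (3.1) with $u(c)=u^c$. The first estimate below holds for all $c$. The second is much stronger at small scales and holds with high probability.

**Lemma 3.5** (Stability). *The map $c\mapsto u^c$ is continuous. Let $T$ be finite, and let $c,c'\in\mathcal C$ agree outside $T$.*

*(a) We have $\|u^c-u^{c'}\|\le\frac14|c-c'|_*+C\,b(T)$.*

*(b) There are closed sets $\mathcal S_K\subset\mathcal C$, independent of $T$, with $\mathbb Q(\mathcal S_K)\ge1-CK^{-2\delta}$ and the following property. If $c\in\mathcal S_K$, $T\subset(K,\infty)$ and $\sum_{j\in T}j^{-\delta}\le\theta$, then $\|u^c-u^{c'}\|\le\frac14|c-c'|_*$.*

*Proof.* **A convex value function.** The box $\mathcal B=\prod_j[-3j^\delta\sigma_j,3j^\delta\sigma_j]$ is bounded in $\ell^1$ because $t-\delta>1$. On $\mathcal U_{ad}\times\mathcal B$ define

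$$P(u,c)=J_c(u)+\Gamma\Phi_c(u)_++C_1\sum_jj^{t-\delta}c_j^2,\qquad V(c)=\min_{u\in\mathcal U_{ad}}P(u,c).$$

By Lemma 2.3 and Young's inequality, the second derivative of $J_c(u)$ in a direction $(w,h)$ is at least $\frac\alpha2\|w\|^2-C\|h\|_{\ell^1}^2$. That of $G_c$ is at least $-C\|h\|_{\ell^1}^2$. By Cauchy–Schwarz, $\|h\|_{\ell^1}^2\le C\sum_jj^{t-\delta}h_j^2$. Hence, for a large constant $C_1$, the function $P-\frac\alpha4\|u\|^2$ is a supremum of jointly convex functions of $(u,c)$.

It follows that $V$ is convex. Since $j^{t-\delta}|c_j|\le3\sigma$ on $\mathcal B$, it is also $C$-Lipschitz in $\ell^1$. For $c\in\mathcal C$ the minimum is attained at $u^c$, by Lemma 2.4.

Let $c$ and $c'=c+h$ lie in $\mathcal C$. Then $c-h\in\mathcal B$, and convexity gives

$$V(c+\tfrac12h)\le\tfrac12V(c)+\tfrac12V(c+h)-\tfrac\alpha{16}\|u^c-u^{c'}\|^2,\qquad V(c)\le\tfrac23V(c+\tfrac12h)+\tfrac13V(c-h).$$

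Combining these inequalities,

$$\tfrac\alpha8\|u^c-u^{c'}\|^2\le Q_c(h):=V(c+h)+V(c-h)-2V(c).\tag{3.4}$$

**Proof of (a).** The Lipschitz bound gives $\|u^c-u^{c'}\|^2\le C\|h\|_{\ell^1}$, which implies continuity. If $h$ is supported in $T$, then $\|h\|_{\ell^1}\le b(T)|h|_*$, and Young's inequality gives (a).

**Proof of (b).** Let $e_j$ be the $j$th unit vector. Call $j$ *calm* at $c$ if

$$Q_c(\tau e_j)\le\alpha j^{-2\delta}\tau^2/b_j^2\qquad\text{for all }|\tau|\le2j^\delta\sigma_j .$$

Freeze all coordinates except $c_j$. Then $V$ is a convex $C$-Lipschitz function of one variable. Its second derivative is a positive measure $\nu$ of mass at most $2C$, and

$$Q_c(\tau e_j)\le|\tau|\,\nu\big((c_j-|\tau|,c_j+|\tau|)\big).$$

If $j$ is not calm, the Hardy–Littlewood maximal function of $\nu$ at $c_j$ therefore exceeds $\alpha j^{-2\delta}/(2b_j^2)$. The set where this maximal function exceeds $A$ has length at most $3\nu(\mathbb R)/A$ [21, Theorem 7.4]. Consequently

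$$\mathbb Q(j\text{ is not calm})\le Cj^{2\delta}\lambda_j\le Cj^{-1-2\delta}.$$

Let $\mathcal S_K$ be the closed set on which every $j>K$ is calm. It has the stated probability.

The function $Q_c$ is convex and vanishes at zero. Write $h=\sum_{j\in T}j^{-\delta}(j^\delta h_je_j)$, where the coefficients $j^{-\delta}$ sum to at most $\theta\le 1$. For $c\in\mathcal S_K$ this gives

$$Q_c(h)\le\sum_{j\in T}j^{-\delta}Q_c(j^\delta h_je_j)\le\alpha\theta|h|_*^2 .$$

By (3.4), $\|u^c-u^{c'}\|^2\le8\theta|h|_*^2\le|h|_*^2/16$. ∎

### 3.3. Critical scenarios of the optimal control

Lemma 3.5(b) applies only to sparse sets $T$. We use Lemma 3.5(a) to show that sparse sets suffice.

**Lemma 3.6** (Large cores are rare). *Let $\mathcal E_n$ be the event that there exist $r\ge n^{-2s/\delta}$ and an $r$-critical point $p=(u^c,x,\xi)$ with $n(p,r)=n$. Then $\mathbb Q(\mathcal E_n)\le2^{-n}$ for all $n$ larger than a constant.*

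*Proof.* Define the constants

$$\nu_1=\frac{2s}\delta+\beta,\qquad\nu_2=s\nu_1+1,\qquad I=\Big\lceil\frac{2s\nu_1}\delta\Big\rceil,\qquad q=\frac\delta{8\nu_2}<\frac12,$$

and the scales $N_i=n^{i\delta/(2s)}$ for $0\le i\le I$. Let $p,r$ witness $\mathcal E_n$, and let $S=S(p,r)$. By (3.3), each $j\in S$ satisfies $j^s\le Ln^{\nu_1}/\theta_0$. Hence $S\subset[1,n^{\nu_1}]\subset[1,N_I]$ for large $n$.

**Selecting a scale.** Put $n_i=|S\cap[1,N_i]|$, so that $n_0\le1$ and $n_I=n$. Take the smallest $i$ with $n_i\ge q^{I-i}n$. For large $n$ we have $i\ge1$, and minimality gives $n_{i-1}<qn_i$. Set

$$H=S\cap[1,N_{i-1}],\qquad T=S\cap(N_{i-1},N_i],\qquad k=|T|,\qquad r'=LN_{i-1}^{-s}\,n^\beta/\theta_0 .$$

Then

$$q^In/2\le k\le n,\qquad|H|\le2qk .$$

By (3.3), $\max\{|g_j(p)|,r\}\le r'$ for $j\in T$. In particular, $p$ is $r'$-critical.

Every $j>N_{i-1}$ satisfies $b_j\le\theta_0n^{-\beta}r'$. The indices of $S\setminus(H\cup T)$ therefore have total weight at most $\theta_0\le\theta/2$ at scale $r'$. Weights decrease when the scale increases, so $H\cup T$ is a core at scale $r'$.

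**Probability for fixed $(i,H,T)$.** Since $b(T)\le\theta_0n^{1-\beta}r'$, Lemma 3.5(a) implies (3.1) at scale $r'$, with $\mathcal G=\mathcal C$, for large $n$. Apply Lemma 3.4 with $R_j=r'\ge nb_j$.

We have $1/r'\le n^{s\nu_1}$, and $r'\le b_jn^{\beta+\delta/2}/\theta_0$ for $j\in T$. Thus the probability that the triple $(i,H,T)$ arises is at most

$$n^{\nu_2(2m+2qk)}\prod_{j\in T}\big(Cn^{\beta+\delta/2}\lambda_j\big).$$

**Summation.** For given $i$ and $k$, there are at most $(n^{\nu_1}+1)^{2qk}\le n^{2\nu_2qk}$ choices of $H$. By (3.2) and $k\ge q^In/2$, the sum of the products over all $T$ of size $k$ is at most $(Cn^{-3\delta/2})^k$. Since $4\nu_2q=\delta/2$,

$$\mathbb Q(\mathcal E_n)\le I\,n^{2m\nu_2}\sum_{k\ge q^In/2}(Cn^{-\delta})^k .$$

This is at most $2^{-n}$ for large $n$. ∎

**Lemma 3.7** (Uniform tail bound). *Let $K$ be larger than a suitable constant, and suppose that no $\mathcal E_n$ with $n>K^{\delta/2}$ occurs. Then every $r>0$ and every $r$-critical point $p=(u^c,x,\xi)$ satisfy*

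$$\sum_{j>K}\min\{w_j(p,r),\,j^{-\delta}\}\le\theta.\tag{3.5}$$

*Proof.* Consider a block $N<j\le2N$ with $N\ge K$. Put $r'=\max\{r,b_{2N}\}$ and $n_*=(2N)^{\delta/2}$. The point $p$ is $r'$-critical, and $r'\ge(2N)^{-s}=n_*^{-2s/\delta}$. If $n=n(p,r')$ exceeded $n_*$, the event $\mathcal E_n$ would occur. Hence $n(p,r')\le n_*$.

Within the block,

$$w_j(p,r')=\min\{w_j(p,r),\,b_j/b_{2N}\}\ge\min\{w_j(p,r),\,j^{-\delta}\}.$$

For the $\lfloor n_*\rfloor$ indices with the largest weights at scale $r'$, bound the summand in (3.5) by $N^{-\delta}$. For the others, use the first inequality in (3.3). The block contributes at most

$$n_*N^{-\delta}+\theta_0\sum_{i>n_*}i^{-\beta}\le C\big(N^{-\delta/2}+N^{-\delta^2}\big).$$

The sum over $N=K,2K,4K,\dots$ is at most $\theta$ for large $K$. ∎

*Proof of Theorem 3.2(b).* By enlarging $C$ we may assume that $K$ is large. Put

$$\mathcal G_K=\mathcal S_K\setminus\bigcup_{n>K^{\delta/2}}\mathcal E_n .$$

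Lemmas 3.5 and 3.6 give the probability bound.

Let $c\in\mathcal G_K$, and let $p=(u^c,x,\xi)$ be $r$-critical. Set

$$H=\{1,\dots,K\},\qquad T=\{j>K:\ w_j(p,r)\ge j^{-\delta}\}.$$

The set $T$ is finite, because $w_j\le b_j/r$ and $\delta<s$. By (3.5), $H\cup T$ is a core and $\sum_{j\in T}j^{-\delta}\le\theta$. Moreover, $\max\{|g_j(p)|,r\}\le j^\delta b_j$ for $j\in T$.

Now fix any finite $T\subset(K,\infty)$ with $\sum_{j\in T}j^{-\delta}\le\theta$ and $r\le j^\delta b_j$ on $T$. Lemma 3.5(b) verifies (3.1) on $\mathcal G=\mathcal S_K$. Apply Lemma 3.4 with $R_j=|T|\,j^\delta b_j$, and sum over $T$ using (3.2):

$$\begin{aligned}\mathbb E_{\mathbb Q}[\mathbf 1_{\mathcal G_K}W]&\le M^K(1+C/r)^{K+2m}\Big(1+\sum_{n\ge1}(72Mn)^n\sum_{|T|=n}\prod_{j\in T}j^\delta\lambda_j\Big)\\&\le M^K(1+C/r)^{K+2m}\Big(1+\sum_{n\ge1}(Cn^{-3\delta})^n\Big).\end{aligned}$$

The series converges, and Theorem 3.2 follows. ∎

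## 4. Algorithms and their complexity

Let $\Xi_N$ be the set of $\xi\in\Xi$ that vanish beyond index $N$. At a point $p$ with $\xi\in\Xi_N$, one state solve and one adjoint solve (with a Dirac source at $x$) give $F_c(p)$, $\nabla_uG_c(p)$ and $g_1(p),\dots,g_N(p)$.

We count the scenarios that an algorithm generates. Each costs $O(1)$ PDE solves, and these are needed only to an accuracy polynomial in $\varepsilon$. The remaining arithmetic is polynomial in the number of scenarios and in $N=O(\varepsilon^{-2/(s-1)})$. The algorithms use constants such as $L$, $\mu$ and $\Gamma$, which are determined by the bounds in the assumptions.

### 4.1. Search for the worst scenario

Put $\rho_i=2^{-i}\,b(\mathbb N)$. For $0<\varepsilon\le1$, let $I$ be the first index with $8\rho_I^2\le\varepsilon$. Let $N$ be the first index with $\sum_{j>N}b_j\le\rho_I^2/16$. Then $\sqrt{\varepsilon/32}<\rho_I<1$.

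**Algorithm 1.** $\mathrm{Search}(u,x,\varepsilon)$.

1. Set $\mathcal L_0=\{0\}$.
2. For $i=0,\dots,I-1$, put $\rho=\rho_i$. Perform (a)–(c) for each $\xi\in\mathcal L_i$, and then perform (d).
   - (a) Compute $\tilde g_j$ with $|\tilde g_j-g_j(u,x,\xi)|\le\rho$ for $j\le N$.
   - (b) Set $A=\{j\le N:|\tilde g_j|\le2\rho\}$. Let $A'$ consist of the $n$ smallest indices in $A$, where $n\ge0$ is minimal with $b(A\setminus A')\le\rho/16$.
   - (c) Generate the *children* of $\xi$. These are all $\eta\in\Xi_N$ with $\|\eta-\xi\|_b\le2\rho$ and
   $$\eta_j=\operatorname{sign}\tilde g_j\ \ (j\le N,\ j\notin A),\qquad\eta_j=0\ \ (j\in A\setminus A'),\qquad b_j(\eta_j-\xi_j)\in\tfrac\rho{8n}\mathbb Z\ \ (j\in A').$$
   - (d) Let $\mathcal L_{i+1}$ be an inclusion-maximal subset of all the children with pairwise $\|\cdot\|_b$-distances greater than $\rho/4$.
3. Put $\rho=\rho_I$. For each $\xi\in\mathcal L_I$, compute $\tilde g_j$ as in (a). Maximize $\sum_{j\le N}b_j\tilde g_j\eta_j$ over $\eta\in\Xi_N$ with $\|\eta-\xi\|_b\le\rho$, which can be done by sorting.
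4. Evaluate $F_c$ at these maximizers with error at most $\rho^2$, and return the best one.

**Theorem 4.1.** *For every $c\in\mathcal C$, $u\in\mathcal U_{ad}$ and $x\in X$, the output $\hat\xi$ of Algorithm 1 satisfies*

$$F_c(u,x,\hat\xi)\ge\max_\Xi F_c(u,x,\cdot)-\varepsilon .$$

*If $u$ and $x$ do not depend on $c$, the expected number of generated scenarios is at most $C\log(2/\varepsilon)$. In that case the expected number of KKT points of $\max_\Xi F_c(u,x,\cdot)$ is at most $C$.*

The following lemma links the algorithm to Section 3. It allows the cells to belong to a nearby control, as will be needed in Section 4.2.

**Lemma 4.2.** *Let $R\ge0$, and let $\bar u\in\mathcal U_{ad}$ satisfy $\|u-\bar u\|\le R\rho_I$. Put $\theta=1/(32(12+R))$ and $r_i=(12+R)\rho_i$. Then Algorithm 1 generates at most*

$$1+\sum_{i=0}^IW(\bar u,\{x\},r_i)$$

*scenarios.*

*Proof.* **List points are close to critical points.** Let $\eta$ be a child of $\xi\in\mathcal L_i$. Define $\bar\eta$ by $\bar\eta_j=\eta_j$ for $j\le N$ and $\bar\eta_j=\operatorname{sign}g_j(u,x,\xi)$ for $j>N$. Then $\|\bar\eta-\xi\|_b\le3\rho_i$.

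If $|g_j(u,x,\bar\eta)|>6\rho_i$, then $g_j(u,x,\xi)$ has the same sign and modulus greater than $3\rho_i$. By construction $\bar\eta_j$ equals this sign. Thus $(u,x,\bar\eta)$ is $6\rho_i$-critical, and $6\rho_i=12\rho_{i+1}$.

Fix a level $i$, and write $\rho=\rho_i$ and $r=r_i$. Each $\xi\in\mathcal L_i$ now has a companion $\bar\xi$ such that $\|\xi-\bar\xi\|_b\le\rho/16$ and $(u,x,\bar\xi)$ is $12\rho$-critical. At level zero take $\bar\xi=0$, using $|g_j|\le2\le12\rho_0$. List points are more than $\rho/2$ apart, so their companions are more than $\rho/4$ apart. By (2.3), the points $\bar p=(\bar u,x,\bar\xi)$ are $r$-critical.

**Few list points belong to one cell.** Consider a cell with core $S$, and note that $\theta r=\rho/32$. By Lemma 3.3, two companions in this cell satisfy

$$\|\bar\xi-\bar\xi'\|_S>\rho/16=2\theta r.$$

Their $\|\cdot\|_S$-distances are also at most $r$. A volume comparison in $\mathbb R^S$ shows that the cell contains at most $(1+1/\theta)^{|S|}$ companions.

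**Each has few children.** For $j\in A$ we have $|g_j(\bar p)|\le3\rho+\rho/16+R\rho\le r$. Hence $w_j(\bar p,r)=b_j/r$ on $A$, and $b(A\setminus S)\le\theta r\le\rho/16$. Since $A'$ removes the largest $b_j$ first, $n\le|S|$.

The children correspond to points of $\mathbb Z^n$ with $\ell^1$-norm at most $16n$. Their number is at most $2^n\binom{17n}n\le100^{|S|}$. At level $I$, each list point generates one scenario.

Each cell therefore accounts for at most $(100(1+1/\theta))^{|S|}\le M^{|S|}$ scenarios. ∎

*Proof of Theorem 4.1.* Let $\xi^*$ be a global maximizer. We show by induction that some $\xi\in\mathcal L_i$ satisfies $\|\xi-\xi^*\|_b\le\rho_i$. This is clear for $i=0$.

Let $\xi$ be such a point, and put $\rho=\rho_i$. For $j\le N$ with $j\notin A$,

$$|g_j(u,x,\xi^*)-\tilde g_j|\le2\rho<|\tilde g_j|,$$

so $\xi_j^*=\operatorname{sign}\tilde g_j$. For $j\in A'$, round $\xi_j^*$ towards $\xi_j$ onto the lattice in step (c). Set the coordinates in $A\setminus A'$ and beyond $N$ to zero. The resulting point is within $\rho/8+\rho/16+\rho/16=\rho/4$ of $\xi^*$, so it is a child of $\xi$. Step (d) keeps a point within $\rho/4$ of it, which completes the induction.

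Now let $\rho=\rho_I$, and let $\xi\in\mathcal L_I$ be within $\rho$ of $\xi^*$. The truncation of $\xi^*$ to $\Xi_N$ is admissible in step 3, and its value is within $\rho^2$ of the maximum. By (2.3), the linear model has error at most $\rho^2/2+\rho^2$ on the admissible set. The total loss in steps 3 and 4 is therefore at most $\rho^2+3\rho^2+2\rho^2\le\varepsilon$.

The cost bound follows from Lemma 4.2 with $R=0$ and Theorem 3.2(a), since $I\le C\log(2/\varepsilon)$.

Finally, any finite set of distinct KKT points lies in distinct cells once $r$ is small. Their number is thus at most $\liminf_iW(u,\{x\},r_i)$, and Fatou's lemma gives the last claim. ∎

### 4.2. Subgradient method with exact feasibility

The constant $C_2$ below is the one in (4.1). The number of iterations is $k_*=\lceil C\varepsilon^{-2}\rceil$, with $C$ sufficiently large.

**Algorithm 2.**

1. Set $u_1=v$.
2. For $k=1,\dots,k_*-1$:
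   - (a) Take a $1/k$-net of $X$ for the metric $|x-x'|^{1/2}$, with at most $Ck^{2m}$ points. Run $\mathrm{Search}(u_k,x,1/k)$ at each of them.
   - (b) Let $p_k=(u_k,x_k,\xi^k)$ be the result with the largest computed value of $F_c$. Put $\iota_k=1$ if that value is positive, and $\iota_k=0$ otherwise.
   - (c) Compute $d_k$ within distance $1/k$ of $\nabla J_c(u_k)+9\Gamma\iota_k\nabla_uG_c(p_k)$.
   - (d) Let $u_{k+1}$ be the projection of $u_k-\frac2{\alpha k}d_k$ onto $\mathcal U_{ad}$.
3. Return $\hat u=(1-\omega)u_{k_*}+\omega v$, where $\omega=LC_2/(\mu\sqrt{k_*})\le1$.

**Theorem 4.3** (Main theorem). *Let Assumptions 2.1 and 2.2 hold, let $1<s\le t<2s-1$, and consider model (B) or (C) with $\sigma$ as in Section 2.3. For every $c\in\mathcal C$ and $0<\varepsilon\le1$, Algorithm 2 returns $\hat u\in\mathcal U_{ad}$ with*

$$\Phi_c(\hat u)\le0,\qquad\|\hat u-u^c\|\le\varepsilon .$$

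*It uses at most $C\varepsilon^{-2}$ projections and approximate gradients of $J_c$.*

*For every integer $K\ge1$, the following statements hold with $\mathbb Q$-probability at least $1-CK^{-(2s-1-t)/2}$.*

1. *For all $\varepsilon$ simultaneously, the algorithm generates at most $C_K\,\varepsilon^{-(K+6m+3)}$ scenarios.*
2. *The active set $\{(x,\xi):G_c(u^c,x,\xi)=0\}$ has upper box dimension at most $K+2m+1$ for the metric $|x-x'|^{1/2}+\|\xi-\xi'\|_b$.*

*In particular, for almost every $c$, both statements hold with some finite $K$.*

*Proof.* **Convergence.** Theorem 4.1 and (2.3) give $F_c(p_k)\ge\max_{X\times\Xi}F_c(u_k,\cdot,\cdot)-C/k$. By (2.2),

$$\Phi_c(u_k)_+\le9\,G_c(p_k)_++C/k,\qquad\iota_kG_c(p_k)\ge G_c(p_k)_+-3/k .$$

Since $G_c$ is affine in $u$ and $u^c$ is feasible, $(\nabla_uG_c(p_k),u_k-u^c)\ge G_c(p_k)$.

Put $E_k=\|u_k-u^c\|^2$. Strong convexity of $J_c$ and Lemma 2.4 yield

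$$(d_k,u_k-u^c)\ge J_c(u_k)-J_c(u^c)+\tfrac\alpha2E_k+\Gamma\Phi_c(u_k)_+-\tfrac Ck\ge\tfrac\alpha2E_k-\tfrac Ck .$$

The projection is nonexpansive and $\|d_k\|\le C$, so $E_{k+1}\le(1-2/k)E_k+C/k^2$. Induction gives a constant $C_2$ such that

$$\|u_k-u^c\|\le C_2/\sqrt k\qquad\text{for all }k\text{ and all }c\in\mathcal C.\tag{4.1}$$

Consequently $\Phi_c(u_{k_*})\le LC_2/\sqrt{k_*}=\omega\mu$. By convexity, $\Phi_c(\hat u)\le(1-\omega)\omega\mu-\omega\mu\le0$. Also $\|\hat u-u^c\|\le C_2/\sqrt{k_*}+2C_0\omega\le\varepsilon$.

**Cost.** The searches in iteration $k$ stop at a radius $\rho_I>1/\sqrt{32k}$. By (4.1), Lemma 4.2 applies to all of them with $\bar u=u^c$ and $R=6C_2$. This fixes $\theta$ and the scales $r_i$ independently of $k$, $c$ and $\varepsilon$.

Apply Markov's inequality to Theorem 3.2(b) at each scale $r_i$, with failure probability $2^{-i-1}K^{-2\delta}$. With probability at least $1-CK^{-2\delta}$,

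$$W(u^c,X,r_i)\le C_K\,\rho_i^{-(K+2m+1)}\qquad\text{for all }i\ge0.\tag{4.2}$$

On this event, each search in iteration $k$ generates at most $C_Kk^{(K+2m+1)/2}$ scenarios. The total is at most

$$C_K\sum_{k<k_*}k^{2m+(K+2m+1)/2}\le C_K\,\varepsilon^{-(K+6m+3)} .$$

**Active set.** An active point maximizes $F_c(u^c,x,\cdot)$, so it is $r_i$-critical for every $i$. By Lemma 3.3, the active set is covered by $W(u^c,X,r_i)$ sets of diameter at most $3r_i$. The dimension bound follows from (4.2). ∎

**Remark 4.4.** The gradient $\nabla J_c$ does not involve the state constraint. It is the expectation of a holomorphic function of the affine data, and it is needed only to accuracy $1/k$. Methods with dimension-independent algebraic rates are known for this task [6, 15].

**Remark 4.5.** By complementarity, every Lagrange multiplier measure of (2.1) is supported on the active set. For almost every $c$, all multipliers are therefore concentrated on a set of finite box dimension.

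## 5. Examples at and beyond the threshold

In this section $t\ge s$ is arbitrary. Both examples use $D=(0,1)$, $X=\{1/2\}$ and the cost $\frac12\|u\|^2$.

### 5.1. A control that cancels the perturbation

**Proposition 5.1.** *There is a problem satisfying Assumptions 2.1 and 2.2 with the following properties in model (B). If $t\ge2s-1$, the active set contains an infinite-dimensional face of $\Xi$ for almost every $c$. If $t<2s-1$, then for each $K$ it contains a $K$-dimensional face with positive probability.*

*Proof.* Let $u_0,u_1,\dots$ be the coordinates of $u$ in an orthonormal basis, and let $\mathcal U_{ad}$ be the ball of radius 3. Take $\kappa=1$, $f=0$ and $\psi=1$. Let $B(\xi)u$ be the constant function $8(u_0-\sum_jj^{-s}u_j\xi_j)$. Then $y(1/2)=u_0-\sum_jj^{-s}u_j\xi_j$, and the constraint reads

$$u_0\ge1+\sum_{j\ge1}|j^{-s}u_j+c_j| .$$

The control $(3,0,0,\dots)$ is a Slater point. At the optimum equality holds, since otherwise $u_0$ could be decreased.

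Suppose that $|c_j|\le j^{-2s}$. Put $\bar u_j=-j^sc_j$, so that $|\bar u_j|\le j^{-s}$. Assume that the optimal control has $h=|u_j-\bar u_j|>0$. Replace $u_j$ by $\bar u_j$, and $u_0$ by $u_0-j^{-s}h\ge1$. The state constraint is preserved. The term $\frac12u_0^2$ decreases by at least $j^{-s}h$, while $\frac12u_j^2$ increases by at most $j^{-s}h-h^2/2$. The norm strictly decreases, which is a contradiction.

Hence $j^{-s}u_j+c_j=0$, and $G_c(u^c,1/2,\cdot)$ does not depend on $\xi_j$. The active set thus contains a face whose free coordinates are $\{j:|c_j|\le j^{-2s}\}$.

These events are independent, with probabilities $\min\{1,j^{t-2s}/\sigma\}>0$. The probabilities have infinite sum when $t\ge2s-1$, and the second Borel–Cantelli lemma finishes the proof. ∎

The dimension bound in Theorem 4.3 must therefore depend on the confidence level. We do not know whether some other algorithm achieves a degree that does not.

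### 5.2. Hardness under weaker perturbations

**Proposition 5.2.** *Let $s,t,\sigma$ be rational, with $t>2s-1$ and $\sum_j\sigma_j\le1/2$. To each graph on $n$ vertices one can associate an explicit problem satisfying Assumptions 2.1 and 2.2, with $C_0$ independent of the graph, such that the following holds in either model. Suppose that an algorithm, given the graph, $\varepsilon$ and access to the digits of $c$, computes $u^c$ to accuracy $\varepsilon$ in time polynomial in $n$ and $1/\varepsilon$, with probability at least $3/4$. Then $\mathsf{NP}\subseteq\mathsf{BPP}$.*

*Proof.* Take $\kappa=e^a$, $B=\mathrm{Id}$, $\psi=-1$, and

$$f=-32\cdot\mathbf 1_{(1/2,1)},\qquad\mathcal U_{ad}=\{\nu\mathbf 1_{(1/2,1)}:0\le\nu\le32\}.$$

The value $\nu=32$ gives a Slater point. The field $a$ will be supported in $[0,1/2]$. Integrating (1.2) gives

$$-y(1/2)=\frac{32-\nu}{8+4/R(\xi)},\qquad R(\xi)=\int_0^{1/2}e^{-a(x,\xi)}\,dx .$$

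Put $\chi(\tau)=1-\tau$ in model (B) and $\chi(\tau)=e^{-\tau}$ in model (C). The optimal value $\nu^c$ of the control parameter satisfies

$$32-\nu^c=\min_{\xi\in\Xi}\big(8+4/R(\xi)\big)\,\chi(\langle c,\xi\rangle).\tag{5.1}$$

Fix a nonzero continuous piecewise linear function $\phi$ with support in $[0,1]$, zero mean and $|\phi|,|\phi'|\le1$. Number the edges $e=1,2,\dots$ and orient them. The functions

$$\phi_e(x)=\phi(2n^2x-e+1)/(2n^2)$$

have nonoverlapping supports in $[0,1/2]$. They share the value $\omega=\int\phi_e^2\asymp n^{-6}$.

Let $N=n^k$, with a large fixed integer $k$. Split the indices in $(N,2N]$ into $n$ groups of equal size, one for each vertex. For $j$ in the group of vertex $i$, put

$$a_j=N^{-s}\Big(\sum_{e\text{ leaving }i}\phi_e-\sum_{e\text{ entering }i}\phi_e\Big).$$

All other modes, and $a_0$, vanish. Then $\|a_j\|_{W^{1,\infty}}\le2^{s+1}j^{-s}$.

Let $\zeta_i\in[-1,1]$ be the mean of $\xi_j$ over group $i$, and put $h=N^{1-s}/n$. Then

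$$a=h\sum_{e=(i,i')}(\zeta_i-\zeta_{i'})\phi_e,\qquad R=\tfrac12+\tfrac12h^2\omega\sum_{e=(i,i')}(\zeta_i-\zeta_{i'})^2+O(h^3).$$

The last sum is convex in $\zeta$. Its maximum is therefore $4\,\mathrm{mc}$, where $\mathrm{mc}$ is the size of a maximum cut.

The variables $\xi_1,\dots,\xi_N$ do not affect $R$, and $\sum_{j>N}|c_j|=O(N^{1-t})$. Thus (5.1) gives, for every $c\in\mathcal C$,

$$\frac{32-\nu^c}{\chi\big(\sum_{j\le N}|c_j|\big)}=16-32\,h^2\omega\,\mathrm{mc}+O(h^3+N^{1-t}).$$

Here $h^2\omega\asymp N^{2-2s}n^{-8}$. Since $s>1$ and $t>2s-1$, we can choose $k$ so that $h^3+N^{1-t}+N^{-2s}=o(h^2\omega)$ as $n\to\infty$.

For large $n$, an approximation of $u^c$ with error $N^{-2s}$ then determines $\mathrm{mc}$ by rounding. The digits of $c$ can be sampled on demand. This gives a bounded-error randomized polynomial algorithm for unweighted maximum cut, which is NP-hard [9]. ∎

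## References

[1] H. Antil, S. Dolgov and A. Onwunta, *Smoothed Moreau-Yosida tensor train approximation of state-constrained optimization problems under uncertainty*, arXiv:2301.08684.

[2] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*, Wiley, 2009.

[3] I. Babuška, F. Nobile and R. Tempone, *Worst case scenario analysis for elliptic problems with uncertainty*, Numer. Math. 101 (2005).

[4] R. Beier and B. Vöcking, *Typical properties of winners and losers in discrete optimization*, SIAM J. Comput. 35 (2006).

[5] T. Brunsch and H. Röglin, *Improved smoothed analysis of multiobjective optimization*, arXiv:1111.1546.

[6] A. Cohen and R. DeVore, *Approximation of high-dimensional parametric PDEs*, Acta Numer. 24 (2015).

[7] S. S. Dey, Y. Dubey and M. Molinaro, *Branch-and-bound solves random binary IPs in polytime*, arXiv:2007.15192.

[8] D. B. Gahururu, M. Hintermüller and T. M. Surowiec, *Risk-neutral PDE-constrained generalized Nash equilibrium problems*, Math. Program. 198 (2023).

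[9] M. R. Garey, D. S. Johnson and L. Stockmeyer, *Some simplified NP-complete graph problems*, Theoret. Comput. Sci. 1 (1976).

[10] C. Geiersbach and R. Henrion, *Optimality conditions in control problems with random state constraints in probabilistic or almost-sure form*, arXiv:2306.03965.

[11] C. Geiersbach, R. Henrion and P. Pérez-Aros, *Numerical solution of an optimal control problem with probabilistic and almost sure state constraints*, arXiv:2311.15115.

[12] C. Geiersbach and M. Hintermüller, *Optimality conditions and Moreau–Yosida regularization for almost sure state constraints*, arXiv:2108.01391.

[13] C. Geiersbach and W. Wollner, *Optimality conditions for convex stochastic optimization problems in Banach spaces with almost sure state constraints*, arXiv:2009.04168.

[14] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, 1985.

[15] P. A. Guth, V. Kaarnioja, F. Y. Kuo, C. Schillings and I. H. Sloan, *A quasi-Monte Carlo method for optimal control under uncertainty*, SIAM/ASA J. Uncertain. Quantif. 9 (2021).

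[16] E. Hansen and G. W. Walster, *Global Optimization Using Interval Analysis*, 2nd ed., Marcel Dekker, 2004.

[17] T. Helmuth, H. Lee, W. Perkins, M. Ravichandran and Q. Wu, *Approximation algorithms for the random-field Ising model*, arXiv:2108.11889.

[18] D. P. Kouri, M. Staudigl and T. M. Surowiec, *A relaxation-based probabilistic approach for PDE-constrained optimization under uncertainty with pointwise state constraints*, Comput. Optim. Appl. 85 (2023).

[19] A. Mutapcic and S. Boyd, *Cutting-set methods for robust convex optimization with pessimizing oracles*, Optim. Methods Softw. 24 (2009).

[20] A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro, *Robust stochastic approximation approach to stochastic programming*, SIAM J. Optim. 19 (2009).

[21] W. Rudin, *Real and Complex Analysis*, 3rd ed., McGraw-Hill, 1987.

[22] D. A. Spielman and S.-H. Teng, *Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time*, J. ACM 51 (2004).

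[23] J. E. Spingarn and R. T. Rockafellar, *The generic nature of optimality conditions in nonlinear programming*, Math. Oper. Res. 4 (1979).

[24] W. van Ackooij, C. Geiersbach and H. Zidani, *Subdifferential formulas and optimality conditions for probust and robust PDE-constrained optimization*, arXiv:2612.09695.

## Appendix A. Proof of Lemma 2.3

Let $\mathcal H=H^2(D)\cap H_0^1(D)$. On a bounded convex or $C^{1,1}$ domain, the Laplacian is an isomorphism from $\mathcal H$ to $L^2(D)$ [14, Theorems 2.4.2.5 and 3.2.1.2]. For $m\le3$, the space $\mathcal H$ embeds in $C^{0,1/2}(\overline D)$.

The weak solution of $-\nabla\cdot(\kappa\nabla y)=h\in L^2(D)$ satisfies

$$-\Delta y=(h+\nabla\kappa\cdot\nabla y)/\kappa .$$

Together with the energy estimate, this shows that $-\nabla\cdot(\kappa\nabla\,\cdot):\mathcal H\to L^2(D)$ has an inverse bounded uniformly in $\xi$.

This operator depends linearly and boundedly on $\kappa\in W^{1,\infty}(D)$. The map $a\mapsto e^a$ is smooth on $W^{1,\infty}(D)$, with derivatives bounded on bounded sets. Inversion of operators, and inversion of $\psi$ in $C^{0,1/2}(X)$ in model (C), are smooth maps whose derivatives are bounded in terms of the norm of the inverse.

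Hence $(u,z)\mapsto y\in\mathcal H$ and $(u,z)\mapsto Y\in C^{0,1/2}(X)$ are smooth near the convex set $\mathcal U_{ad}\times z(\Xi)$. Their derivatives of order at most two are uniformly bounded on this set.

We have $\partial_{\xi_j}Y=D_zY[z_j]$ and $\|z(\xi)-z(\xi')\|_{\mathcal Z}\le C_0\sum_jj^{-s}|\xi_j-\xi_j'|$. Let $d_1$ be the metric $d$ formed with $L=1$. Then

$$|Y(p)-Y(p')|\le Cd_1(p,p'),\qquad|\partial_{\xi_j}Y|\le Cj^{-s},\qquad|\partial_{\xi_j}Y(p)-\partial_{\xi_j}Y(p')|\le Cj^{-s}d_1(p,p').$$

The same estimates hold for $F$, because $\Lambda'$ is bounded and Lipschitz. Choose $L\ge1$ larger than these constants. Since $d_1\le d$ and $|c_j|\le b_j$, we obtain (2.3).

Finally, $c$ enters $J_c$ and $G_c$ only through smooth functions of $\langle c,\xi\rangle$, and $|\langle c,\xi\rangle|\le\|c\|_{\ell^1}$. This gives the bounds on the derivatives in $(u,c)$. Enlarging $L$ gives the two gradient bounds. ∎
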